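# A Nearly Linear Algorithm and a Tight Conditional Lower Bound for Partitioning a Sequence into Clusters with Given Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing $M$ of the $N$ points of a sequence in $\mathbb R^q$ and dividing them into $L$ consecutive clusters with given centers. All other points are assigned to the origin, and the sum of squared distances to the centers is minimized. Successive chosen indices must differ by at least $T_{\min}$ and at most $T_{\max}$. Dynamic programming solves the problem in $\mathcal O(LN(M+q))$ time, and we ask whether the factor $M$ is necessary. For $L=1$ it is not: we give an exact deterministic algorithm that uses $\mathcal O(N(q+\log^3N))$ operations for all $M$, $T_{\min}$ and $T_{\max}$. For $L\ge2$ it is necessary, assuming the $(\min,+)$-convolution conjecture: for any fixed $T_{\min}<T_{\max}$, instances of dimension $q=L$ require time $(LNM)^{1-o(1)}$.

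**Keywords:** Clustering · Structural constraints · Dynamic programming · Monge property · Nearly linear time · $(\min,+)$-convolution

## 1 Introduction

This paper concerns the partitioning of a finite sequence of Euclidean points into clusters whose centers are known and whose total cardinality is prescribed. Our aim is to determine how much running time the cardinality restriction costs.

The question arises from the work of Kel'manov, Mikhailova, Khamidullin and Khandeev [1]. Their 2-approximation algorithm for unknown centers spends nearly all of its time solving the problem with given centers. The dynamic program for that problem counts the points chosen so far, and the counter multiplies the size of its table by $M$.

We show that this cost can be avoided for one cluster. Under a standard conjecture, it cannot be avoided for two or more.

## 2 Problem Formulation and Complexity

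We write $a=T_{\min}$ and $b=T_{\max}$, where $1\le a\le b\le N$. The indices $1,\dots,N$ are called *positions*, and all intervals consist of integers. An *$m$-chain* is a sequence of positions $n_1<\dots<n_m$ with

$$a\le n_i-n_{i-1}\le b,\qquad i=2,\dots,m. \tag{1}$$

A family $\mathcal M_1,\dots,\mathcal M_L$ is *feasible* if it is obtained by cutting an $M$-chain into $L$ nonempty consecutive pieces. The elements of $\mathcal M_l$ are said to have *label* $l$. We keep the numbering of the problems used in [1].

*Problem 1.* Given $y_1,\dots,y_N\in\mathbb R^q$ and the numbers $a,b,L,M$, find a feasible family minimizing

$$\sum_{l=1}^L\sum_{u\in\mathcal M_l}\|y_u-x_l\|^2+\sum_{u\notin\mathcal M_1\cup\dots\cup\mathcal M_L}\|y_u\|^2, \tag{2}$$

where $x_l$ is the mean of the points $y_u$, $u\in\mathcal M_l$.

*Problem 2.* Given the same data and points $x_1,\dots,x_L\in\mathbb R^q$, find a feasible family minimizing (2). Equivalently, maximize the *weight*

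$$\sum_{l=1}^L\sum_{u\in\mathcal M_l}g_l(u),\qquad g_l(u)=2\langle y_u,x_l\rangle-\|x_l\|^2 .$$

Our subject is Problem 2. In upper bounds, arithmetic operations and comparisons have unit cost.

For the lower bound, consider integer sequences $A,B,C$ indexed by $0,\dots,n-1$, with entries of absolute value at most $W$. A *violation* is a pair $i,j$ with $i+j<n$ and $A_i+B_j>C_{i+j}$.

**Hypothesis H.** For no $\varepsilon>0$ can the existence of a violation be decided in $n^{2-\varepsilon}\log^{\mathcal O(1)}W$ time.

Cygan et al. [2] proved that this is equivalent to the conjecture that $(\min,+)$-convolution has no algorithm with such a running time.

**Theorem 1.** *Fix integers $1\le a<b$ and reals $0\le\alpha\le\beta\le1$ with $\beta>0$. If $\alpha=0$, fix also any integer $L\ge2$. Consider the instances of Problem 2 with*

$$q=L=\Theta(N^\alpha),\qquad M=\Theta(N^\beta),$$

*and integer coordinates of absolute value at most $D$. Under Hypothesis H, for no $\varepsilon>0$ can they be solved in $(LNM)^{1-\varepsilon}\log^{\mathcal O(1)}D$ time.*

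*Proof.* Take the standard basis vectors as centers, and let the coordinates of $y_u$ be any $L$ integers. The weight of a family is then twice the sum of the selected coordinates, minus $M$. We may therefore prescribe the integers $g_l(u)$ freely.

*Small instances.* Let $A,B,C$ be given, and let $r\ge1$ be an integer to be chosen later. Extend $A$ and $B$ by zeros and $C$ by entries $2W$, which creates no new violation. Put $\kappa=\lfloor r/2\rfloor+1$. For all multiples $i_0,j_0$ of $\kappa$ in $[0,n-1]$, form the *small instance*

$$(A_{i_0+i})_{i=0}^r,\qquad (B_{j_0+j})_{j=0}^r,\qquad (C_{i_0+j_0+e})_{e=0}^r .$$

Since $2(\kappa-1)\le r$, the original instance has a violation exactly when one of these $\lceil n/\kappa\rceil^2$ instances does. From now on $A,B,C$ denote a small instance, and $W\ge1$ bounds the entries of all small instances. Put $d=b-a$ and $\Lambda=8W$.

*Strips.* We build the sequence from *strips* separated by $b$ unused positions. Each strip is a list of *items*, and an item is either a single position or a gadget described below. Each item begins at distance exactly $b$ from the end of the preceding one. Two positions of each strip are *marked*. A label is *forbidden* at a position unless we explicitly allow it there.

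Call a feasible family *proper* if it uses no forbidden label and contains two marked positions. By (1), a proper family lies in one strip and visits consecutive items. It always passes from the last position of an item to the first position of the next.

It suffices to arrange that a proper family of positive weight exists exactly when there is a violation. Indeed, let $H$ exceed $M$ times the largest absolute value of an allowed weight. Add $H$ to the allowed weights at marked positions, and give each forbidden label the weight $-(M+1)H$. A feasible family then has weight above $2H$ exactly when it is proper and its former weight was positive.

*The gadget.* Let $\varphi(0),\dots,\varphi(r)$ be integers of absolute value at most $3W$. The gadget for $\varphi$ and the labels $l,l+1$ occupies positions that we number $0,\dots,abr+a$. Label $l+1$ is allowed at the positive multiples of $a$, with weight $\Lambda$. Label $l$ is allowed at the positions $hb$, $0\le h\le ar$.

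Let $c(h)$ be the number of multiples of $a$ in $[hb+a,\,abr+a]$. The weights of label $l$ are defined by their partial sums:

$$g_l(0)+g_l(b)+\dots+g_l(hb)=\begin{cases}\varphi(h/a)-\Lambda c(h),&\text{if } a\mid h,\\ -\Lambda-\Lambda c(h),&\text{otherwise.}\end{cases}$$

Consider a *traversal* of the gadget from its first position to its last, using these two labels. It takes $0,b,\dots,hb$ with label $l$, for some $h$, and then at most $c(h)$ positions with label $l+1$. Call it *regular of type $i$* if $h=ai$ and all $c(h)=b(r-i)+1$ of these positions are taken. Such a traversal exists for each $i\in[0,r]$, and it has

$$br+2-di\ \text{ elements and weight }\ \varphi(i). \tag{3}$$

Every other traversal has weight at most $3W-\Lambda=-5W$.

*The case $L=2$.* Each small instance receives its own strip. The strip consists of $dr$ single positions allowing label 1, a gadget for the labels $1,2$, and $dr+1$ single positions allowing label 2. In the gadget we take $\varphi(e)=A_0+B_0-C_e$. We mark the first position of the gadget and the first single position after it.

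The weights of the single positions are again defined by partial sums, for $0\le z\le dr$:

- the last $z$ positions before the gadget have total weight $A_{z/d}-A_0$ if $d\mid z$, and $-\Lambda$ otherwise;
- the first $z+1$ positions after the gadget have total weight $B_{z/d}-B_0$ if $d\mid z$, and $-\Lambda$ otherwise.

Put $M=br+3$. Each side contributes at most $2W$ to a proper family, and the gadget contributes at most $3W$. Hence a proper family of positive weight takes $di$ positions on the left, a regular traversal of some type $e$, and $dj+1$ positions on the right. By (3), such a choice has $M$ elements exactly when $e=i+j$. Its weight is then $A_i+B_j-C_{i+j}$, as required.

*The case $L=3$.* Use the same strips, and let label 3 be a copy of label 2. Every proper family above has at least two elements with label 2, so the weights of proper families are unchanged.

*The case $L\ge4$.* Each strip now holds $\lfloor L/4\rfloor$ small instances, with repetitions in the last strip if needed. It consists of $L$ single positions, three gadgets, and $L$ more single positions. Its first and last positions are marked. Single positions allow all labels with weight 0.

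The instances of a strip share the positions of the three gadgets but use different labels. Instance number $t$ uses

- labels $4t-3,\,4t-2$ and $\varphi(i)=A_i$ in the first gadget;
- labels $4t-2,\,4t-1$ and $\varphi(j)=B_j$ in the second;
- labels $4t-1,\,4t$ and $\varphi(e)=-C_{r-e}$ in the third.

Put $M=2L+3(br+2)-dr$, and let $\Gamma$ exceed $M$ times the largest absolute value of a weight defined so far. For every $t$, add $t\Gamma$ to the weight of label $4t-3$ at the start of the first gadget. Subtract $t\Gamma$ from the weight of label $4t$ at the end of the third.

A proper family enters the first gadget with some label $4t-3$ and leaves the third with some label $4t'$, where $t'\ge t$. If $t'>t$, its weight is negative. If $t'=t$, the gadgets are traversed with the labels of instance $t$ only, and positive weight requires three regular traversals. Let their types be $i,j,e$. By (3), the number of elements is $M$ exactly when $i+j+e=r$, and the weight is then $A_i+B_j-C_{i+j}$.

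Conversely, any three such traversals extend to a proper family, because the single positions have room for all remaining labels.

*Sizes.* Put $\nu=n^{2/(1+\alpha+\beta)}$ and $r=\lceil\nu^\beta\rceil$, so that $r=\mathcal O(n)$. If $\alpha>0$, put $L=\max\{4,\lceil\nu^\alpha\rceil\}$. There are $\Theta(\nu^{1+\alpha-\beta})$ small instances. They fill $\Theta(\nu^{1-\beta})$ strips, each of length $\Theta(\nu^\beta)$. Thus

$$N=\Theta(\nu),\qquad M=\Theta(\nu^\beta),\qquad LNM=\Theta(n^2).$$

All weights are bounded by $n^{\mathcal O(1)}W$, and the construction takes $\mathcal O(LN)=\mathcal O(n^2/\nu^\beta)$ operations. Since $\beta>0$, an algorithm with the stated running time would contradict Hypothesis H. $\square$

*Remark 1.* The assumption $a<b$ is needed. If $a=b$, a chain consists of $M$ consecutive terms of a residue class modulo $a$. Cut each class into blocks of $M$ terms. For each prefix and each suffix of a block, compute its best weight for every pair of end labels. A chain is a block, or a suffix followed by a prefix. This solves Problem 2 in $\mathcal O(LN(L+q))$ time.

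## 3 Known and Obtained Results

Problem 1 is strongly NP-hard already for $L=1$ and any $a<b$ [3]. For $L=1$ it has a 2-approximation algorithm with running time $\mathcal O(N^2(MN+q))$ [4]. In fixed dimension this case also has an approximation scheme [5] and, for integer inputs, an exact pseudopolynomial algorithm [6]. The 2-approximation algorithm was extended to arbitrary $L$ in [1].

Problem 2 is solved in [1, 7] in $\mathcal O(LN(M(b-a+1)+q))$ time. The maxima in that recurrence are taken over sliding windows, so the standard method for such maxima [8] reduces the time to $\mathcal O(LN(M+q))$. We know of no better bound for general $a$ and $b$, even when $L=1$.

The usual way to remove a counter from a dynamic program is Lagrangian relaxation. Aggarwal, Schieber and Tokuyama [9] used it for paths with fixed ends and a prescribed number of arcs in Monge graphs. The work closest to ours is that of Mądry, Mitrović and Schmidt [10] on projection onto separated sparse vectors. This is the case $L=1$ with no upper bound on the gaps. Their Lagrangian algorithm treats one value of $M$ in nearly linear time, with a dependence on the bit length of the weights.

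Lagrangian relaxation requires the optimum to be concave in $M$. This fails in Problem 2, where the gaps are bounded above and both ends of the chain are free. For example, let $a=1$, $b=2$, and let the weights be $3,-9,-9,2,2,2$. The optima for $M=1,2,3$ are $3,4,6$.

Related conditional lower bounds are known for matching subsequences with gap constraints [11] and for paths with a bounded number of arcs in general graphs [12]. Splitting a convolution into small instances is a standard step [2]. The opposite penalties $\pm t\Gamma$ follow the idea of the grid reductions of Abboud and Dahlgaard [13].

Our main result is an exact algorithm for Problem 2 with $L=1$ that runs in $\mathcal O(N(q+\log^3N))$ time. Combined with Theorem 1 and Remark 1, it gives a classification under Hypothesis H. For fixed $L$, $a$, $b$ and $q=L$, Problem 2 is solvable in $\mathcal O(N^{2-\varepsilon})$ time for some $\varepsilon>0$ if and only if $L=1$ or $a=b$.

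## 4 Fundamentals of the Algorithm

From now on $L=1$ and $M\ge2$, the case $M=1$ being trivial. We write $g=g_1$, and $g(P)$ denotes the weight of a chain $P$.

This section finds the best chain through a short interval of positions. Its tools are known ones. Uncrossing is standard for Monge problems [9]. Shared search trees were used by Schmidt [14] to store path weights in grid graphs, and updating a row of a dynamic program by cutting and joining a balanced tree is programming-contest folklore. We apply these tools to arrays indexed jointly by the cardinality and the first element of a chain.

For two $m$-chains $P$ and $Q$, let $P\wedge Q$ and $P\vee Q$ be their coordinatewise minimum and maximum.

**Lemma 1.** *The sequences $P\wedge Q$ and $P\vee Q$ are $m$-chains, and*

$$g(P\wedge Q)+g(P\vee Q)=g(P)+g(Q).$$

*Proof.* The inequalities $n_{i-1}+a\le n_i\le n_{i-1}+b$ are preserved by minima and maxima. In each coordinate, the two new chains use the same two positions as the old ones. $\square$

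Consider the positions $1,\dots,n$ and an integer $k\le\min\{a,n\}$. A *state* is a pair $(p,m)$ with $1\le p\le k$ and $1\le m\le M$. We identify it with the number

$$\sigma=(m-1)k+p\in[1,K],\qquad K=kM .$$

Let $f_u(\sigma)$ be the largest weight of an $m$-chain from $p$ to $u$, or $-\infty$ if there is no such chain. For an interval $U\subseteq[1,n]$ put

$$F_U(\sigma)=\max_{u\in U}f_u(\sigma),$$

with $F_\emptyset\equiv-\infty$. We regard $f_u$ and $F_U$ as arrays of length $K$.

**Lemma 2.** *If the interval $U$ lies to the left of the interval $V$, and $\sigma<\sigma'$, then*

$$F_U(\sigma')+F_V(\sigma)\le F_U(\sigma)+F_V(\sigma'). \tag{4}$$

*Proof.* We may assume that the left side is finite. Write $\sigma=(p,m)$ and $\sigma'=(p',m')$, so that $m\le m'$. Let $P$ be an $m'$-chain from $p'$ to $u\in U$ attaining $F_U(\sigma')$. Let $Q$ be an $m$-chain from $p$ to $v\in V$ attaining $F_V(\sigma)$.

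Let $P_0$ consist of the last $m$ elements of $P$. Its first element exceeds $p$: for $m'=m$ it is $p'>p$, and for $m'>m$ it is at least $p'+a>k\ge p$. Also $u<v$.

Hence $P_0\wedge Q$ is an $m$-chain from $p$ to $u$. The chain $P_0\vee Q$ starts where $P_0$ starts and ends at $v$. Substituting it for $P_0$ in $P$ gives an $m'$-chain from $p'$ to $v$. By Lemma 1, the two resulting chains have total weight $g(P)+g(Q)$. $\square$

The next lemma shows that the entrywise maximum of two such arrays is a prefix of one followed by a suffix of the other.

**Lemma 3.** *Let $U$ and $V$ be nonempty intervals with $\min V=\max U+1$. By reading $\mathcal O(\log K)$ entries of $F_U$ and $F_V$, one can find $\theta\in[0,K]$ such that*

$$F_{U\cup V}(\sigma)=\begin{cases}F_U(\sigma),&\sigma\le\theta,\\ F_V(\sigma),&\sigma>\theta.\end{cases}$$

*Proof.* We show that, after reading $F_U(\sigma)$ and $F_V(\sigma)$, we can certify one of the following statements:

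(i) $F_U(\tau)\ge F_V(\tau)$ for all states $\tau\le\sigma$;

(ii) $F_V(\tau)\ge F_U(\tau)$ for all states $\tau\ge\sigma$.

Suppose that $F_U(\sigma)\ge F_V(\sigma)$ and $F_U(\sigma)$ is finite. For $\tau<\sigma$, inequality (4) gives

$$F_U(\sigma)+F_V(\tau)\le F_U(\tau)+F_V(\sigma)\le F_U(\tau)+F_U(\sigma),$$

so (i) holds.

Suppose that $F_V(\sigma)>F_U(\sigma)$. Then $F_V(\sigma)$ is finite, and for $\tau>\sigma$ we have

$$F_U(\tau)+F_V(\sigma)\le F_U(\sigma)+F_V(\tau)\le F_V(\sigma)+F_V(\tau),$$

so (ii) holds.

Finally, suppose that both entries are $-\infty$. For $\sigma=(p,m)$, the value $f_u(\sigma)$ is finite exactly when $u$ lies in

$$E(\sigma)=[\,p+(m-1)a,\ p+(m-1)b\,].$$

Thus $E(\sigma)$ lies entirely to one side of the interval $U\cup V$. Both ends of $E(\sigma)$ increase with $\sigma$, because $k\le a\le b$. If $E(\sigma)$ lies to the left, both arrays equal $-\infty$ at all $\tau\le\sigma$, and (i) holds. If it lies to the right, (ii) holds in the same way.

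Statement (i) is vacuous at $0$, and (ii) is vacuous at $K+1$. Binary search therefore finds $\theta$ such that (i) holds at $\theta$ and (ii) holds at $\theta+1$. $\square$

We store each array in an AVL tree whose leaves correspond to its entries. A node records its height, its number of leaves, and an additive term. An entry is the sum of the terms on the path from the root to its leaf, and the term of a leaf may be $-\infty$.

Nodes are never changed. An operation copies the nodes that it needs to alter and shares all other subtrees, as in [15]. Before a node is taken apart, its term is passed to copies of its two children. Reading an entry, splitting an array, concatenating two arrays, and adding a constant to an array each take $\mathcal O(\log K)$ time. All of these operations leave their arguments intact.

By Lemma 3, we can thus obtain $F_{U\cup V}$ from $F_U$ and $F_V$ in $\mathcal O(\log^2K)$ time. We call this operation a *splice*.

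Since $k\le a$, a chain contains at most one of the positions $1,\dots,k$. For $u\le k$, the only finite entry of $f_u$ is therefore $f_u(u)=g(u)$. For $u>k$, put $W_u=[\max\{1,u-b\},\,u-a]$. Then

$$f_u(\sigma)=\begin{cases}-\infty,&\sigma\le k,\\ g(u)+F_{W_u}(\sigma-k),&\sigma>k.\end{cases} \tag{5}$$

Following [8], cut $[1,n]$ from the left into *blocks* of $b-a+1$ positions, the last of which may be shorter. A nonempty window $W_u$ is either a prefix of a block, or a suffix of one block followed by a prefix of the next.

*Algorithm $\mathcal A_1$.*

*Input:* weights $g(1),\dots,g(n)$ and numbers $a,b,k,M$.

**Step 1.** Build the array with $K$ entries $-\infty$. For $u=1,\dots,n$, perform Steps 2 and 3.

**Step 2.** If $u\le k$, obtain $f_u$ by replacing one entry of that array. Otherwise obtain $F_{W_u}$ from stored arrays by at most one splice, and form $f_u$ by (5).

**Step 3.** Using at most one splice, compute and store $F_U$ for the prefix $U$ of the current block that ends at $u$. If $u$ ends its block, also compute and store $F_U$ for all suffixes $U$ of the block, from the shortest to the longest.

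**Step 4.** Compute $R=F_{[1,n]}$ by $n-1$ splices, and list its entries.

*Output:* for every state $(p,m)$, the largest weight $R(p,m)$ of an $m$-chain in $[1,n]$ that starts at $p$.

**Lemma 4.** *Algorithm $\mathcal A_1$ is correct and runs in $\mathcal O(K+n\log^2K)$ time. Afterwards, a chain attaining any specified finite value $R(p,m)$ can be found in $\mathcal O(n\log K)$ time.*

*Proof.* The window $W_u$ lies to the left of $u$, so the arrays needed in Step 2 have already been stored. Correctness follows from (5) and Lemma 3.

There are at most $4n$ splices. Formula (5) needs a constant number of splits, concatenations and additions of a constant. Building the first array and listing $R$ take $\mathcal O(K)$ time.

To recover a chain for the state $\sigma$, scan all positions to find $u$ with $f_u(\sigma)=R(\sigma)$. While $\sigma>k$, try $v=u-a,\,u-a-1,\dots$ until $g(u)+f_v(\sigma-k)=f_u(\sigma)$. By (5), this happens inside $W_u$. Then replace $(u,\sigma)$ by $(v,\sigma-k)$. The tried positions strictly decrease, so $\mathcal O(n)$ entries are read in all. $\square$

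**Corollary 1.** *Let $I$ be an interval with $|I|>(M-1)a$. In $\mathcal O(|I|\log^2|I|)$ time one can find each of the following, or report that it does not exist:*

1. *a heaviest $M$-chain in $I$ with a given first element $s\in I$;*
2. *a heaviest $M$-chain in $I$ having an element at distance less than $a$ from a given $z\in I$.*

*Proof.* For every $k\le a$ we have $K\le aM\le2(M-1)a<2|I|$. For the first task, apply Lemma 4 with $k=1$ to $[s,\max I]$.

For the second task, cover $I\cap[z-a+1,\,z+a-1]$ by at most two of its subintervals, each with at most $a$ positions. Let $Z$ be one of them. Apply Algorithm $\mathcal A_1$ with $k=|Z|$ to $[\min Z,\max I]$ and, in reverse order, to $[\min I,\max Z]$.

For all $p\in Z$ and $m\le M$, this gives the largest weights $R^+(p,m)$ and $R^-(p,m)$ of the $m$-chains in $I$ that start and end at $p$, respectively. The largest weight of an $M$-chain meeting $Z$ is

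$$\max_{p\in Z,\ 1\le m\le M}\bigl(R^-(p,m)+R^+(p,M+1-m)-g(p)\bigr).$$

This maximum has $K<2|I|$ terms, and Lemma 4 recovers the two parts of the chain. $\square$

*Remark 2.* Suppose that the gaps have no upper bound, as in [10]. Prepend $a$ positions of weight 0 and run Algorithm $\mathcal A_1$ with $k=1$, $b=N+a$, and $N+1$ in place of $M$. Then $R(1,m+1)$ is the optimum for cardinality $m$. In this case the optimal values for all cardinalities are found together in $\mathcal O(N\log^2N)$ operations, independently of the bit length of the weights.

## 5 Exact Algorithm

We would like to cut the sequence at a position $z$, treat the chains that cross $z$, and recurse on both sides. The difficulty is that a chain may jump over $z$ with a gap as large as $b$. This gives about $bM$ crossing states, which can be quadratic in $N$. Corollary 1 covers only the chains that pass at distance less than $a$ from $z$.

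We therefore let the weights determine the cut. We first find a best chain with one fixed first element, and take as $z$ the heaviest position between its two ends. It turns out that chains jumping over this $z$ can be ignored. The cut need not halve the sequence, but it halves the range of first elements still to be examined.

The procedure below takes an interval $I$ and an upper bound $h$ on the first element. It records several $M$-chains as candidates.

*Procedure $\mathcal S(I,h)$.*

**Step 1.** If $I$ is empty, stop. Replace $h$ by $\min\{h,\ \max I-(M-1)a\}$. If $h<\min I$, stop.

**Step 2.** Put $s=\lfloor(\min I+h)/2\rfloor$. Find and record a heaviest $M$-chain $Q$ in $I$ that starts at $s$. Let $t$ be its last element.

**Step 3.** Choose a position $z$ maximizing $g$ on $[s,t]$. Record a heaviest $M$-chain in $I$ having an element at distance less than $a$ from $z$, if there is one.

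**Step 4.** Call $\mathcal S([\min I,\,z-1],\,s-1)$ and $\mathcal S([z+1,\,\max I],\,h)$.

The chain $Q$ exists because $s+(M-1)a\le\max I$. The same inequality shows that Corollary 1 applies in Steps 2 and 3.

*Algorithm $\mathcal A$.*

*Input:* points $y_1,\dots,y_N$ and $x_1$, numbers $a,b,M$.

**Step 1.** Compute $g(1),\dots,g(N)$.

**Step 2.** Call $\mathcal S([1,N],N)$.

*Output:* a heaviest recorded chain, or "infeasible" if no chain was recorded.

**Lemma 5.** *For every $M$-chain $P$ in $I$ whose first element is at most $h$, the call $\mathcal S(I,h)$ or one of its descendants records a chain of weight at least $g(P)$.*

*Proof.* We use induction on $|I|$. The first element $s'$ of $P$ is at most $\max I-(M-1)a$. Hence the call does not stop in Step 1, and $s'\le h$ still holds after that step. If $s'=s$, then $g(Q)\ge g(P)$ and we are done.

*Case $s'<s$.* The chain $P\vee Q$ lies in $I$ and starts at $s$, so $g(P\vee Q)\le g(Q)$. By Lemma 1, the chain $P'=P\wedge Q$ satisfies $g(P')\ge g(P)$. It starts at $s'$ and ends at some $t'\le t$.

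If $t'<z$, the induction hypothesis applies to $P'$ and the first recursive call. Otherwise

$$s'<s\le z\le t'\le t,$$

and the choice of $z$ gives $g(t')\le g(z)$. If $P'$ has an element at distance less than $a$ from $z$, Step 3 records a chain at least as heavy as $P'$.

If it has no such element, then $z$ lies between two successive elements of $P'$, at distance at least $a$ from each. Inserting $z$ splits a gap into two gaps that satisfy (1). Deleting the last element $t'$ then gives an $M$-chain in $I$ that contains $z$ and has weight

$$g(P')+g(z)-g(t')\ge g(P).$$

Again Step 3 records a chain at least as heavy.

*Case $s'>s$.* Now $P\wedge Q$ starts at $s$, so $P'=P\vee Q$ satisfies $g(P')\ge g(P)$. This chain starts at $s'\le h$ and ends at some $t'\ge t$.

If $s'>z$, the induction hypothesis applies to $P'$ and the second recursive call. Otherwise

$$s<s'\le z\le t\le t',$$

and $g(s')\le g(z)$. Either $P'$ has an element at distance less than $a$ from $z$, or we can insert $z$ and delete the first element $s'$ without losing weight. In both situations Step 3 records a chain of weight at least $g(P)$. $\square$

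It remains to bound the running time.

**Theorem 2.** *For $L=1$ and arbitrary $T_{\min}$, $T_{\max}$ and $M$, Algorithm $\mathcal A$ solves Problem 2 exactly in $\mathcal O(N(q+\log^3N))$ time.*

*Proof.* Every recorded chain is feasible, so Lemma 5 with $I=[1,N]$ and $h=N$ proves correctness.

Computing the weights takes $\mathcal O(Nq)$ time. Consider a call that passes Step 1 of the procedure, and let $c=h-\min I+1$ after that step. The corresponding numbers for its two recursive calls are at most

$$s-\min I\le c/2\qquad\text{and}\qquad h-z\le h-s\le c/2 .$$

The recursion therefore has depth $\mathcal O(\log N)$.

The intervals of the calls at any one depth are disjoint. By Corollary 1, a call that passes Step 1 takes $\mathcal O(|I|\log^2N)$ time, apart from its descendants. A call that stops in Step 1 takes constant time, which we charge to its parent. Each depth thus costs $\mathcal O(N\log^2N)$. $\square$

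**Corollary 2.** *For $L=1$, a 2-approximate solution of Problem 1 can be found in $\mathcal O(N^2(q+\log^3N))$ time.*

*Proof.* Solve Problem 2 for each of the $N$ centers $x_1\in\{y_1,\dots,y_N\}$, and keep a solution of the largest weight. By [1, Lemma 5], its objective value in Problem 1 is at most twice the optimum. The running time follows from Theorem 2. $\square$

## 6 Conclusion

For one given center, a sequence can be partitioned optimally in nearly linear time, whatever the prescribed cardinality and the bounds on the gaps. For $L\ge2$ centers in dimension $L$ and any fixed $T_{\min}<T_{\max}$, the dynamic program of [1, 7] with sliding-window maxima is optimal up to subpolynomial factors, unless the $(\min,+)$-convolution conjecture fails.

Our lower bound relies on the freedom to divide the $M$ chosen points among the clusters. It would be interesting to know whether time nearly linear in $LN$ suffices, once the weights are computed, when every cardinality $|\mathcal M_l|$ is prescribed. We also leave open whether the factor $L$ is necessary when the dimension is fixed.
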